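# Pairwise Independent Parity Constraints: From Poisson Statistics to the Exact Limit of WISH

Claude

*Autonomous unpublished manuscript*

## Abstract

The WISH algorithm estimates a partition function from MAP queries under random parity constraints. Its analysis uses only pairwise independence, which bounds the distribution of the constrained optimum but in general does not determine it. We ask whether this distribution depends on the hash family, for instance on the choice between Toeplitz and unstructured matrices. For graphical models with bounded degrees and bounded interactions, we show that asymptotically it does not. At the weights that contribute to the partition function of a nondegenerate model, pairwise independence forces the heaviest configurations in a bucket to have the Poisson statistics of a fully random hash function. The model can be deterministic and at any fixed positive temperature. As a consequence, under a mild arithmetic condition, the output of WISH divided by the partition function converges to $1/(2\ln^2 2)\approx 1.0407$, where the original guarantee is a factor of 16.

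## 1 INTRODUCTION

Hashing reduces summation over an exponentially large set to optimization. The WISH algorithm of Ermon et al. [5] imposes $m$ random parity constraints on a graphical model and finds the heaviest configuration that satisfies them. This configuration has rank roughly $2^m$ among all configurations, and combining the answers for different $m$ gives a 16-approximation of the partition function $Z$. Better factors are available for modified algorithms [5, 12].

In a second paper, Ermon et al. [6] proposed to draw the constraints from a random Toeplitz matrix. This keeps pairwise independence while using far fewer random bits, and they describe the resulting algorithm as more stable. Their proposal raises a question that the usual analysis cannot answer: *does the distribution of the constrained optimum depend on which pairwise independent family of parity constraints is used?*

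In this work we show that, for large models with bounded degrees and interactions, the answer is no. All such families give the same Poisson statistics as a fully random hash function (Theorem 1). The same is true of sparse constraints of slightly more than logarithmic length. It also remains true for almost every fixed matrix in the family, with only the right-hand side left random. We use this to find the exact limit of the unmodified WISH algorithm (Theorem 2).

To our knowledge, earlier results give bounds rather than a limit law. If a set has $\mu$ members in the bucket on average, the first two moments place the probability that it meets the bucket between $\mu/(1+\mu)$ and $\mu$. Moment estimates of this kind underlie the analysis of dense and sparse parity constraints [5, 7, 17] and related bounds for linear codes [14]. We show that the probability is $1-e^{-\mu}+o(1)$. Sharper results on maximum load [9] and discrepancy [4] concern unstructured random linear maps and codes, and even unstructured affine hashing differs from full independence on worst-case sets [3]. Mitzenmacher and Vadhan [13] showed that simple hash functions imitate random ones when the keys are random enough. Here the keys form a fixed, highly structured set.

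Our proof borrows the idea that invariance under random increments forces Poisson statistics. This idea comes from the theory of particle systems, where the increments are assumed to be independent [11, 15] or Gaussian [1]. Our main step is to *derive* independence of all orders from independence of pairs. The conclusion is similar in spirit to the decorrelation principle that Torquato and Stillinger [16] proposed for high-dimensional packings.

## 2 PROBLEM STATEMENT

We consider a graphical model on $\{0,1\}^n$ with weight function $w(x)=\prod_\alpha\psi_\alpha(\{x\}_\alpha)$, partition function $Z=\sum_x w(x)$, and distribution $p=w/Z$. Write
$$E(x)=\ln w(x),\qquad S(t)=\{x:E(x)\ge t\},\qquad \Delta_j(x)=E(x+e_j)-E(x),$$
where $e_j$ is the $j$-th unit vector and configurations are added modulo 2.

All statements concern sequences of models, with $n\to\infty$ through any infinite set of integers.

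**Definition 1.** The models are **bounded** if, for some integer $d$ independent of $n$, each factor has at most $d$ variables, each variable is in at most $d$ factors, and $|\ln\psi_\alpha|\le d$.

We assume this throughout, so $|\Delta_j|\le B:=2d^2$. We make no assumption on the geometry of the graph or on the decay of correlations.

Let $A$ be a random binary $m\times n$ matrix, and let $b\in\{0,1\}^m$ be uniform and independent of $A$. The **bucket** is $\Pi=\{x:Ax=b \bmod 2\}$. Each configuration belongs to it with probability $\rho=2^{-m}$. We want the distribution of the MAP value $\max_{x\in\Pi}w(x)$, taken to be 0 if $\Pi$ is empty, and more generally of the largest weights in $\Pi$.

## 3 BACKGROUND

### 3.1 FAMILIES OF HASH FUNCTIONS

To include sparse constraints, we relax pairwise independence slightly.

**Definition 2.** The family is **$\varepsilon$-pairwise independent** if
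$$\sum_{v\ne0}\max\{0,\ \Pr[Av=0]-(1+\varepsilon)\rho\}\le\varepsilon .$$

Uniform matrices and uniform Toeplitz matrices satisfy this with $\varepsilon=0$ [6]. Since $\Pr[x,y\in\Pi]=\rho\Pr[A(x+y)=0]$, for every set $U$ and every $g:U^2\to[0,1]$ we have
$$\mathbb E\sum_{x\ne y\in\Pi\cap U}g(x,y)\le(1+\varepsilon)\rho^2\sum_{x,y\in U}g(x,y)+\varepsilon\rho|U|. \tag{1}$$

The next estimate is of a standard kind [cf. 7, 17]. We write $H_2$ for the binary entropy function.

**Proposition 1.** *Fix $c>0$ and let $cn\le m\le n$. If the entries of $A$ are independent Bernoulli variables with mean $f\le1/2$, and $fn/\ln n\to\infty$, then the family is $o(1)$-pairwise independent.*

*Proof.* For $v$ of weight $k$, we have $\Pr[Av=0]\le((1+e^{-2fk})/2)^m$. Choose $\zeta\in(0,1/2)$ with $H_2(\zeta)<c/2$. For $k\ge\zeta n$ the bound is $(1+o(1))\rho$. For $k<\zeta n$ it is at most $2^{-cn/2}$ if $2fk\ge1$, and at most $e^{-fkm/2}\le n^{-2k}$ otherwise. So the nonzero vectors of weight below $\zeta n$ contribute $o(1)$ in total. □

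### 3.2 THE WISH ALGORITHM

At each level $i=0,\dots,n$, WISH solves $T$ independent MAP queries with $i$ parity constraints and records the median $M_i$ of their values. It returns
$$\widehat Z=M_0+\sum_{i=1}^n2^{i-1}M_i .$$
In [5, 6], $T$ is proportional to $\ln n$. We need only $T\to\infty$.

### 3.3 LIMITATIONS OF THE MOMENT METHOD

Poisson limits are usually proved by computing all moments. For Toeplitz matrices the moments diverge. The event $A=0$, $b=0$ has probability $2^{-(n+2m-1)}$, so
$$\mathbb E|\Pi\cap S|^k\ge|S|^k\,2^{-(n+2m-1)} .$$
If $|S|=\Theta(2^m)$ and $m\ge cn$, this tends to infinity for every $k>2+1/c$. Our proof uses no information about the hash family beyond (1) and the uniformity of $b$.

## 4 THE POISSON LAW

**Definition 3.** A sequence of thresholds and levels $(\theta,m)$ with $S(\theta)\ne\emptyset$ is **regular** if $m\le(1-c)n$ for some constant $c>0$, and $|S(\theta-D)|=O(2^m)$ for every fixed $D\ge0$.

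Section 7 shows that, in a nondegenerate model, the thresholds that contribute to $Z$ are regular.

**Theorem 1.** *Let the models be bounded, $(\theta,m)$ regular, and the hash family $o(1)$-pairwise independent. Fix $k$, and let $I_1,\dots,I_k\subseteq[\theta,\infty)$ be disjoint intervals, which may depend on $n$. Put*
$$N_a=|\{x\in\Pi:E(x)\in I_a\}|,\qquad \mu_a=\rho\,|\{x:E(x)\in I_a\}| .$$
*Then*
$$\mathbb E_A\ d_{\rm TV}\Big(\mathrm{Law}(N_1,\dots,N_k\mid A),\ \bigotimes_{a}\mathrm{Poisson}(\mu_a)\Big)\to0 .$$
*In particular, uniformly over $t\ge\theta$,*
$$\Pr\Big[\max_{x\in\Pi}w(x)<e^t\Big]=\exp\big(-2^{-m}|S(t)|\big)+o(1). \tag{2}$$

Neither regularity condition can be dropped. If $S(\theta)$ is a subspace, then $|\Pi\cap S(\theta)|$ is zero or a power of two. This happens for constant $w$ with $m=n$, where only the first condition fails. It also happens for $E(x)=-\sum_{j\le n/2}x_j$ with $\theta=0$ and $m=n/2$, where only the second fails.

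The model $E(x)=-\sum_jx_j$, which [6] uses to connect WISH with decoding, gives a statement about binary codes.

**Corollary 1.** *Let $A$ be a random $m\times n$ Toeplitz matrix. Suppose $t/n$ converges to a number in $(0,1/2)$ and $2^{-m}\sum_{i\le t}\binom ni\to\mu\in(0,\infty)$. For each fixed $k$, the fraction of syndromes produced by exactly $k$ words of weight at most $t$ converges in probability to $e^{-\mu}\mu^k/k!$.*

*Proof.* The limit of $m/n$ is less than 1. Increasing the radius by a constant multiplies the volume of the ball by $O(1)$. Hence Theorem 1 applies. □

To prove Theorem 1, we flip the same $L$ random variables in every member of the bucket. This only changes $b$, so it preserves the distribution of the bucket. Meanwhile the log-weight of each member performs a random walk. If these walks were independent, the number ending above $\theta$ would be a sum of rare independent indicators. They are driven by the same flips, however, and (1) controls only pairs. Section 5 sets up the walks, and Section 6 shows that independence of pairs suffices.

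## 5 LOCAL PATTERNS AND RANDOM FLIPS

In Sections 5 and 6 we assume the hypotheses of Theorem 1 and write $X_D=S(\theta-D)$ for integers $D\ge0$. Thus $\mathbb E|\Pi\cap X_D|=\rho|X_D|=O(1)$. Parameters such as $D,L,r,\eta$ stay fixed as $n\to\infty$, and the $o(1)$ terms may depend on them.

### 5.1 PARTITIONING THE VARIABLES

We call the indices $j\in[n]$ sites. Let $\mathcal N(j)$ consist of $j$ and the sites that share a factor with it, so $|\mathcal N(j)|\le d^2$. The **pattern** $\xi_j(x)\in\Sigma:=\{0,1\}^{d^2}$ lists $x_j$, then the other variables in $\mathcal N(j)$ in a fixed order, then padding zeros. Let $\bar s$ be the pattern $s$ with its first bit flipped. There are functions $\phi_j:\Sigma\to[-B,B]$ with
$$\Delta_j(x)=\phi_j(\xi_j(x)),\qquad \phi_j(\bar s)=-\phi_j(s).$$
We apply $\xi_j$, the bar, and translations to tuples componentwise.

Consider a partition of the sites into **cells**. We write $\mathbb E_C$ for the average over the cell containing a uniformly random site. For a tuple $\mathbf x$ of configurations, let $\tau_C^{\mathbf x}$ be the law of $\xi_j(\mathbf x)$ when $j$ is uniform in $C$. Define
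$$\mathrm{dep}_C(\mathbf x)=\Big\|\tau_C^{\mathbf x}-\bigotimes_{x\in\mathbf x}\tau_C^{x}\Big\|_1,\qquad \mathrm{dep}(\mathbf x)=\mathbb E_C\,\mathrm{dep}_C(\mathbf x).$$
Thus $\mathrm{dep}(\mathbf x)$ measures how far the patterns at a random site are from being independent given the cell.

The next lemma uses the energy increment argument from regularity lemmas [2, 8].

**Lemma 1.** *There is a partition into $(\ln n)^{O(1)}$ cells with the following properties.*

*(a) Uniformly in $s\in\Sigma$ and $t\in\mathbb R$, the cells on which $j\mapsto1[\phi_j(s)\ge t]$ is not constant contain $o(n)$ sites in total. The same holds with a strict inequality.*

*(b) For each fixed $D$, the average of $\mathrm{dep}(x,y)$ over $x,y\in X_D$ is $o(1)$.*

*Proof.* For each $s$, sort the sites by $\phi_j(s)$ and cut the list into $\lceil\ln n\rceil$ nearly equal blocks. Start from the common refinement of these $|\Sigma|$ partitions. A threshold splits at most one block of the relevant list, so every further refinement satisfies (a).

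For (b), draw $x,y$ independently from $\sum_{D\ge0}2^{-D-1}\mathrm{Unif}(X_D)$, and consider
$$\Psi=\mathbb E_x\mathbb E_C\sum_s\tau_C^x(s)^2\in[0,1].$$
Splitting every cell according to the value of $\xi_j(y)$ increases $\Psi$ by
$$\mathbb E_x\mathbb E_C\sum_{s'}\tau^y_C(s')\sum_s\big(\tau_C^{(x,y)}(s\mid s')-\tau_C^x(s)\big)^2\ \ge\ \frac{\mathbb E_x\,\mathrm{dep}(x,y)^2}{|\Sigma|},$$
by Cauchy–Schwarz. Let $q=\lceil\ln\ln n\rceil$. As long as $\mathbb E_{x,y}\mathrm{dep}(x,y)^2>|\Sigma|/q$, some $y$ increases $\Psi$ by more than $1/q$. The process therefore stops within $q$ steps, having multiplied the number of cells by at most $|\Sigma|^q$. The final partition satisfies (b). □

We fix this partition. It does not depend on the hash function. Cells with fewer than $\sqrt n$ sites contain a fraction at most $n^{-1/2+o(1)}$ of all sites.

### 5.2 FLIPPING RANDOM VARIABLES

Draw independent uniform sites $\mathbf j=(j_1,\dots,j_L)$, independently of $(A,b)$. Let $\mathbf C=(C_1,\dots,C_L)$ be their cells, and let $e=\sum_le_{j_l}$. The set $\Pi+e$ is the bucket with right-hand side $b+Ae$. Since $b$ is uniform,
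$$(A,\ \Pi+e,\ \mathbf j)\ \text{ has the same law as }\ (A,\ \Pi,\ \mathbf j). \tag{3}$$
In particular, *each* of $\Pi$ and $\Pi+e$ is independent of the flips.

Call the flips **clean** if $j_l\notin\mathcal N(j_{l'})$ for all $l\ne l'$ and every $|C_l|\ge\sqrt n$. This has probability $1-o(1)$. For clean flips and every $x$,
$$E(x+e)=E(x)+\sum_l\phi_{j_l}(\xi_{j_l}(x)),\qquad \xi_{j_l}(x+e)=\overline{\xi_{j_l}(x)} . \tag{4}$$
Translation by $e$ changes the patterns at no more than $d^2L$ sites. So for clean flips and tuples of fixed length,
$$\mathrm{dep}(\mathbf x+e)=\mathrm{dep}(\mathbf x)+O(1/n),\qquad\|\tau_{C_l}^{\mathbf x+e}-\tau_{C_l}^{\mathbf x}\|_1=O(n^{-1/2}). \tag{5}$$

For each cell $C$, let $\phi_C$ be $\phi_j$ for one fixed $j\in C$. Define
$$\widehat E(x)=E(x)+\sum_l\phi_{C_l}(\xi_{j_l}(x)).$$
Given $\mathbf C$, this depends on the flips only through the patterns of $x$ at the flipped sites.

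**Lemma 2.** *Uniformly over configurations $x$ and intervals $I$, the events $E(x+e)\in I$ and $\widehat E(x)\in I$ differ with probability $o(1)$.*

*Proof.* It suffices to treat half-lines. In the sum in (4), replace $\phi_{j_l}$ by $\phi_{C_l}$ for one $l$ at a time. Conditional on the other sites, the $l$-th term is compared with a fixed threshold. The replacement changes the outcome only if $C_l$ is one of the cells in Lemma 1(a), for that threshold and some $s$. This has probability $o(1)$. □

Put
$$f_I(x)=\Pr[\widehat E(x)\in I\mid\mathbf C],\qquad f^*_I(x)=\Pr[E(x+e)\in I\mid\mathbf C].$$
For $I\subseteq[\theta-D,\infty)$, both vanish outside $X_{D+BL}$. Lemma 2 and the fact that translation is a bijection give
$$\mathbb E\,\rho\sum_x|f_I(x)-f_I^*(x)|=o(1),\qquad\sum_xf_I^*(x)=|\{x:E(x)\in I\}|. \tag{6}$$

We also need a small-set expansion estimate.

**Lemma 3.** *There is a constant $\kappa\in(0,1)$ with the following property. Take any partition into at most $\sqrt n$ cells, draw $\mathbf C$ as above, and let $e,e'$ be conditionally independent flip vectors given $\mathbf C$. If $|U|=O(2^m)$, then*
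$$\rho\sum_{x\in U}\Pr[x+e+e'\in U]\le\kappa^L\rho|U|+o(1).$$

*Proof.* In terms of the normalized Fourier coefficients of $1_U$, the left side is
$$\rho\,2^n\sum_{V\subseteq[n]}\widehat{1_U}(V)^2a_V^L,\qquad a_V=\mathbb E_C(1-2p_C)^2,\quad p_C=\frac{|V\cap C|}{|C|}.$$
Choose $\zeta\in(0,1/2)$ with $H_2(\zeta)<c$, where $c$ is from Definition 3, and set $\kappa=1-2\zeta$. By Parseval's identity, the terms with $a_V\le\kappa$ contribute at most $\kappa^L\rho|U|$.

We have $1-a_V\ge2\,\mathbb E_C\min(p_C,1-p_C)$. So every other $V$ differs from a union of cells in fewer than $\zeta n$ sites. There are at most $2^{\sqrt n+H_2(\zeta)n}$ such sets, and each contributes at most $\rho|U|^22^{-n}=O(2^{-cn})$. □

For $I=[\theta,\infty)$ we have $\mathbb E\sum_xf_I^*(x)^2=\sum_{x\in X_0}\Pr[x+e+e'\in X_0]$. Lemma 3 and (6) therefore give
$$\mathbb E\,\rho\sum_xf_{[\theta,\infty)}(x)^2\le\kappa^L\rho|X_0|+o(1). \tag{7}$$

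### 5.3 PATTERNS OF A TYPICAL CONFIGURATION

For a law $P$ on $\Sigma$ and $u>0$, define
$$\mathrm{asym}(P)=\sum_s|P(s)-P(\bar s)|,\qquad\chi_u(P)=\sum_s\frac{P(s)^2}{P(\bar s)+u}.$$
The next lemma says that flipping the first bit changes the pattern law noticeably, but seldom turns a common pattern into a very rare one.

**Lemma 4.** *Let $u=n^{-1/4}$. For every $D$ and $\eta>0$ there are constants $a,M>0$ such that, with probability at least $1-\eta-o(1)$, every $x\in\Pi\cap X_D$ satisfies*
$$\mathbb E_C\,\mathrm{asym}(\tau_C^x)\ge a,\qquad\mathbb E_C\,\chi_u(\tau_C^x)\le M .$$

*Proof.* Let $a=1/(10L_0)$ for an integer $L_0$, and suppose $x\in X_D$ violates the first inequality. Flip $2L_0$ random sites. The terms of $\widehat E(x)-E(x)$ are independent. Since $\phi_C(\bar s)=-\phi_C(s)$, each is within total variation distance $a$ of a symmetric variable. Hence
$$\Pr[\widehat E(x)\ge E(x)]\ge1/2-2L_0a=3/10 .$$
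By Lemma 2, for large $n$ the flipped configuration lies in $X_D$ with probability at least $1/4$. Now apply Lemma 3 to the partition with one cell. It shows that the expected number of such $x$ in $\Pi$ is at most $4\kappa^{L_0}\rho|X_D|+o(1)$. For large $L_0$ this is at most $\eta/2+o(1)$.

For the second inequality, let $C$ be the cell of $j$ and set
$$q(x,j)=\frac{\tau_C^x(\xi_j(x))}{\tau_C^x\big(\overline{\xi_j(x)}\big)+u},\qquad\text{so that}\qquad\mathbb E_j\,q(x,j)=\mathbb E_C\,\chi_u(\tau_C^x).$$
Adding $e_j$ maps $X_D$ injectively into $X_{D+B}$, so
$$\sum_{x\in X_D}\mathbb E_j\,q(x,j)\le\sum_{y\in X_{D+B}}\mathbb E_j\,q(y+e_j,j).$$
If $|C|\ge\sqrt n$, the entries of $\tau_C^{y+e_j}$ and $\tau_C^y$ differ by at most $d^2/\sqrt n\le u$. In that case $q(y+e_j,j)\le1/\tau_C^y(\xi_j(y))$, whose average over $j\in C$ is at most $|\Sigma|$. Smaller cells contribute $o(1)$, because $q\le n^{1/4}$. Thus
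$$\rho\sum_{x\in X_D}\mathbb E_C\,\chi_u(\tau_C^x)\le(|\Sigma|+o(1))\,\rho|X_{D+B}|=O(1).$$
For large $M$, the expected number of violations in $\Pi$ is at most $\eta/2$. □

## 6 FROM PAIRS TO ARBITRARY TUPLES

The following is the main step of the proof.

**Proposition 2.** *For all fixed $r\ge2$ and $D$, the maximum of $\mathrm{dep}(\mathbf x)$ over $r$-tuples of distinct members of $\Pi\cap X_D$ tends to zero in probability. An empty maximum is zero.*

We need two lemmas. The first limits the number of ways to extend an independent tuple to a dependent one. The second provides a statistic that recognizes a tuple that has just been flipped.

### 6.1 COUNTING DEPENDENT EXTENSIONS

**Lemma 5.** *Let $W$ be a set of configurations with $\sum_{y\ne y'\in W}\mathrm{dep}(y,y')\le1$. Let $\mathbf x$ be an $r$-tuple with $\mathrm{dep}(\mathbf x)\le\eta/4$. Then at most $K=32|\Sigma|^{2r+2}/\eta^2$ members $y\in W$ have $\mathrm{dep}(\mathbf x,y)\ge\eta/2$.*

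*Proof.* Fix $\mathbf s\in\Sigma^r$ and $s\in\Sigma$. On a cell $C$ with the uniform measure, consider the functions
$$v(j)=1[\xi_j(\mathbf x)=\mathbf s],\qquad v_y(j)=1[\xi_j(y)=s]-\tau_C^y(s).$$
All have $L^2$ norm at most 1. Bounding the operator norm of the Gram matrix of the $v_y$ gives
$$\mathbb E_C\sum_{y\in W}\langle v,v_y\rangle^2\le1+\mathbb E_C\sum_{y\ne y'}|\langle v_y,v_{y'}\rangle|\le2 .$$
Summed over $(\mathbf s,s)$, the left side is at most $2|\Sigma|^{r+1}$.

If $\mathrm{dep}(\mathbf x,y)\ge\eta/2$, the triangle inequality gives $\sum_{\mathbf s,s}\mathbb E_C|\langle v,v_y\rangle|\ge\eta/4$. By Cauchy–Schwarz, this $y$ contributes at least $\eta^2/(16|\Sigma|^{r+1})$ to the sum. □

### 6.2 DETECTING A FLIP

Let $P$ be a law on $\Sigma^{r+1}$, with components numbered $0,\dots,r$, and let $Q(\mathbf s)=P(\bar{\mathbf s})$. Write $P_i$ for the $i$-th marginal and $P_{-i}$ for the joint law of the other components, and similarly for $Q$. Define
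$$z_i(\mathbf s)=Q(\mathbf s)P_{-i}(\mathbf s_{-i})-P(\mathbf s)Q_{-i}(\mathbf s_{-i}),\qquad G_i(P)=\sum_{\mathbf s}z_i(\mathbf s)^2,$$
$$g_i^P(\mathbf s)=P_{-i}(\mathbf s_{-i})\,z_i(\mathbf s)-\sum_{\mathbf t:\ \mathbf t_{-i}=\mathbf s_{-i}}P(\mathbf t)\,z_i(\mathbf t).$$
Each $g_i^P(\mathbf s)$ is a polynomial in $P$ of absolute value at most 2. Substituting the definitions shows that, for $\mathbf s\sim P$,
$$\mathbb E[g_i^P(\mathbf s)\mid\mathbf s_{-i}]=0,\qquad\mathbb E[g_i^P(\bar{\mathbf s})]=G_i(P). \tag{8}$$

**Lemma 6.** *For all $r\ge2$ and $a,M>0$ there is $\gamma_0>0$ with the following property. Suppose each $P_{-i}$ is within $\ell_1$ distance $\gamma_0$ of the product of its marginals, each $\chi_{\gamma_0}(P_i)\le M$, and $\mathrm{asym}(P_0)\ge a$. Then $\sum_iG_i(P)\ge\gamma_0$.*

*Proof.* Otherwise take counterexamples with $\gamma_0\to0$ and pass to a limit $P$. Every $P_{-i}$ is then a product law, every $z_i$ vanishes, and $\mathrm{asym}(P_0)\ge a$. The bound on $\chi$ implies that $P_i$ and $Q_i$ have the same support. So $R_i=Q_i/P_i$ is positive on this support and has mean 1 under $P_i$.

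If $P(\mathbf s)>0$, the equation $z_i(\mathbf s)=0$ reads
$$\frac{Q(\mathbf s)}{P(\mathbf s)}=\prod_{k\ne i}R_k(s_k).$$
Comparing $i=0$ with $i=1$ gives $R_0(s_0)=R_1(s_1)$ almost surely. These two variables are independent, because $P_{-2}$ is a product law. They are therefore constant, and equal to 1. Thus $Q_0=P_0$, contradicting $\mathrm{asym}(P_0)\ge a$. □

### 6.3 PROOF OF PROPOSITION 2

The case $r=2$ follows from Lemma 1(b) and (1), applied to $g=\mathrm{dep}/2$.

Suppose the statement holds for tuples of length at most $r$, for every $D$. Fix $D$ and $\eta>0$. Let $\mathcal B$ be the event that some $(r+1)$-tuple of distinct members of $\Pi\cap X_D$ has $\mathrm{dep}>\eta$. We show that $\limsup\Pr[\mathcal B]\le2\eta$. Since $\eta$ is arbitrary, this completes the induction.

**Step 1: every tuple is detectable.** Take $a,M$ from Lemma 4, and let $\gamma_0$ be given by Lemma 6 for the parameters $a/2$ and $M'=16(r+1)M/a$. Outside an event of probability $\eta+o(1)$, the conclusion of Lemma 4 holds and all $r$-tuples of distinct members of $\Pi\cap X_D$ have $\mathrm{dep}\le a\gamma_0/(16(r+1))$.

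Assume this, and take any tuple $\mathbf x=(x^0,\dots,x^r)$ of distinct members of $\Pi\cap X_D$. For large $n$, so that $u\le\gamma_0$, a random cell $C$ has the following properties.

- With probability at least $a/4$, $\mathrm{asym}(\tau_C^{x^0})\ge a/2$. This uses $\mathrm{asym}\le2$.
- With probability at most $a/16$, some $\chi_{\gamma_0}(\tau_C^{x^i})$ exceeds $M'$.
- With probability at most $a/16$, some $\mathrm{dep}_C(\mathbf x_{-i})$ exceeds $\gamma_0$.

So Lemma 6 applies to $\tau_C^{\mathbf x}$ with probability at least $a/8$. Hence there is an index $i$ with
$$\mathbb E_C\,G_i(\tau_C^{\mathbf x})\ge2\gamma,\qquad\gamma:=\frac{a\gamma_0}{16(r+1)}. \tag{9}$$

**Step 2: a dependent tuple produces a witness.** Flip $L$ sites and put $\Pi'=\Pi+e$. The constant $\gamma$ does not depend on $L$. For an $(r+1)$-tuple $\mathbf y$, define
$$\Gamma_i(\mathbf y)=\frac1L\sum_{l=1}^Lg_i^{P^{(l)}}(\xi_{j_l}(\mathbf y)),\qquad P^{(l)}=\tau_{C_l}^{\mathbf y}.$$
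Call $(\mathbf y,i)$ a **witness** if $\mathbf y$ consists of distinct members of $\Pi'$ and
$$\mathbf y+e\in X_D^{r+1},\qquad\mathrm{dep}(\mathbf y)\ge\eta/2,\qquad\Gamma_i(\mathbf y)\ge\gamma .$$

Condition on a bucket $\Pi$ for which $\mathcal B$ and the conclusion of Step 1 hold. Choose a tuple $\mathbf x$ as in $\mathcal B$ and an index $i$ satisfying (9), and let $\mathbf y=\mathbf x+e$. The first witness condition holds. For clean flips, so does the second, by (5).

By (4) and (5), for clean flips $\Gamma_i(\mathbf y)$ differs by $o(1)$ from the average over $l$ of
$$g_i^{P}\big(\overline{\xi_{j_l}(\mathbf x)}\big),\qquad P=\tau_{C_l}^{\mathbf x}.$$
The flips are independent of $\Pi$. So these $L$ terms are i.i.d. and bounded by 2, and their mean is at least $2\gamma$ by (8) and (9). By Chebyshev's inequality, their average is below $3\gamma/2$ with probability at most $16/(L\gamma^2)$. Therefore
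$$\Pr[\mathcal B]\le\eta+\frac{16}{L\gamma^2}+\Pr[\text{a witness exists}]+o(1). \tag{10}$$

**Step 3: witnesses are unlikely.** We now use (3), by which $\Pi'$ has the law of $\Pi$ and is also independent of the flips.

All members of a witness lie in $W=\Pi'\cap X_{D+BL}$, and $\mathbb E|W|=O(1)$. By induction there is a positive sequence $\zeta_n\to0$ such that the following event $\mathcal G$ has probability $1-o(1)$: all pairs and $r$-tuples of distinct members of $W$ have $\mathrm{dep}\le\zeta_n$, and $|W|\le\zeta_n^{-1/(r+1)}$. This event depends only on $\Pi'$. On $\mathcal G$, for large $n$, Lemma 5 shows that each such $r$-tuple has at most $K$ extensions in $W$ with $\mathrm{dep}\ge\eta/2$.

By Lemma 2, with probability $1-o(1)$ every $y\in W$ with $y+e\in X_D$ has $\widehat E(y)\ge\theta-D$. Write $f=f_{[\theta-D,\infty)}$. Condition on $\Pi'$ and $\mathbf C$, and fix a candidate $(\mathbf y,i)$. Then
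$$\Pr\big[\widehat E(y)\ge\theta-D\text{ for all }y\in\mathbf y_{-i}\big]\le\prod_{y\in\mathbf y_{-i}}f(y)+\sum_l\mathrm{dep}_{C_l}(\mathbf y_{-i}). \tag{11}$$
The event in (11) is determined by the patterns $\xi_{j_l}(\mathbf y_{-i})$. Given these patterns, the terms of $\Gamma_i(\mathbf y)$ are independent, and they have mean zero by (8). So the conditional probability that $\Gamma_i(\mathbf y)\ge\gamma$ is at most $4/(L\gamma^2)$.

Take a union bound over $i$, over $\mathbf y_{-i}$, and over its at most $K$ extensions. On $\mathcal G$, after averaging over $\mathbf C$, the last term of (11) contributes $O(|W|^r\zeta_n)=o(1)$. The product term contributes at most
$$\frac{4(r+1)K\lambda^r}{L\gamma^2},\qquad\lambda=\sum_{y\in\Pi'}f(y).$$
By (6), $\mathbb E\lambda=\rho|X_D|+o(1)$. For large $n$ this is at most $\Lambda:=1+\limsup\rho|X_D|$, which does not depend on $L$. Markov's inequality gives $\Pr[\lambda>\Lambda/\eta]\le\eta$, and so
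$$\Pr[\text{a witness exists}]\le\eta+\frac{4(r+1)K(\Lambda/\eta)^r}{L\gamma^2}+o(1).$$
Substitute this in (10), let $n\to\infty$, and then let $L\to\infty$. □

### 6.4 PROOF OF THEOREM 1

Fix $L$. By (3), given $A$, the vector $(N_a)$ has the same law as the vector of counts $|\{x\in\Pi:E(x+e)\in I_a\}|$. Define
$$\widehat N_a=|\{x\in\Pi:\widehat E(x)\in I_a\}| .$$
Only members of $W=\Pi\cap X_{BL}$ contribute to either count, and $\mathbb E|W|=O(1)$. By Lemma 2, the two vectors of counts agree with probability $1-o(1)$.

List $W$ as a tuple. Its length is bounded in probability, so Proposition 2 gives $\mathbb E\,\mathrm{dep}(W)=o(1)$. Given $(A,b,\mathbf C)$, the joint law of the variables $\widehat E(x)$, $x\in W$, is within total variation distance $\sum_l\mathrm{dep}_{C_l}(W)$ of the product of its marginals. This distance has expectation $o(1)$.

Under the product law we use Le Cam's approximation [10]. A Bernoulli variable of mean $q$ can be coupled with a Poisson variable of mean $q$ so that they differ with probability at most $q^2$. Apply this to each event $\widehat E(x)\in\bigcup_aI_a$, using the same interval labels in both processes. It follows that $(\widehat N_a)$ is within distance $\sum_{x\in\Pi}f(x)^2$ of independent Poisson variables with means $\lambda_a$, where
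$$f=f_{[\theta,\infty)},\qquad\lambda_a=\sum_{x\in\Pi}f_{I_a}(x).$$
By (7), the expectation of this distance is at most $\kappa^L\rho|X_0|+o(1)$.

It remains to compare $\lambda_a$ with $\mu_a$. By (6), $\mathbb E[\lambda_a\mid\mathbf C]-\mu_a\to0$ in $L^1$. By (1) with $U=X_{BL}$,
$$\mathrm{Var}(\lambda_a\mid\mathbf C)\le\rho\sum_xf(x)^2+o(1).$$
Using (7) again, we get $\mathbb E|\lambda_a-\mu_a|\le(\kappa^L\rho|X_0|)^{1/2}+o(1)$. Replacing the Poisson means $\lambda_a$ by $\mu_a$ costs at most $\sum_a|\lambda_a-\mu_a|$ in total variation.

Finally, average over $b$ and $\mathbf C$, using the convexity of total variation. The expected distance in the theorem is at most $O(\kappa^{L/2})+o(1)$, with an implied constant independent of $L$. Let $n\to\infty$ and then $L\to\infty$. Equation (2) follows by taking $I_1=[t,\infty)$ along an arbitrary sequence $t\ge\theta$. □

## 7 THE EXACT LIMIT OF WISH

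We now apply the Poisson law to the whole algorithm, under a local condition on the model.

**Definition 4.** A real number $h$ is a **frequent gap** if, for every $\delta>0$, there are $\Omega(n)$ sites $j$ such that $|\Delta_j(x)-h|\le\delta$ for some $x$. The models are **nondegenerate** if they have a nonzero frequent gap.

**Theorem 2.** *Let the models be bounded, with a frequent gap $h$ such that $h/\ln2$ is irrational. Suppose that, for every $c>0$, the hash families are $o(1)$-pairwise independent uniformly over the levels $cn\le i\le n$. If $T\to\infty$, then*
$$\mathbb E\left|\frac{\widehat Z}{Z}-\frac1{2\ln^22}\right|\to0 .$$
*The same holds if one matrix is drawn per level and only $b$ is redrawn in the $T$ trials.*

In other words, $(2\ln^22)\widehat Z$ is an asymptotically exact estimate of $Z$. The last sentence of the theorem allows the Gauss–Jordan preprocessing of [6] to be done once per level.

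The gap condition holds almost surely for the random Ising grids in the experiments of [6]. Their gaps have continuous distributions, so the law of large numbers applies near a suitable $h$. It also holds for the uniform zero-field Ising grid with any nonzero rational coupling, because $\ln2$ is irrational.

### 7.1 THRESHOLDS THAT CONTRIBUTE TO THE PARTITION FUNCTION

Let $x\sim p$, let $Y$ be an independent exponential variable of mean 1, and put $\Theta=E(x)-Y$. The density of $\Theta$ is
$$F(t)=e^t|S(t)|/Z\le1 .$$
Since $Z=\int e^t|S(t)|\,dt$, this density weights each threshold by its contribution to $Z$.

**Lemma 7.** *Suppose $h\ne0$ is a frequent gap.*

*(a) For some $c>0$, we have $2^{cn}\le|S(\Theta)|\le2^{(1-c)n}$ with probability $1-o(1)$.*

*(b) For every $D\ge0$, $\mathbb E\big[|S(\Theta-D)|/|S(\Theta)|\big]\le e^D$.*

*(c) $\int|F(t+h)-F(t)|\,dt\to0$.*

*(d) If $h/\ln2$ is irrational, then $\log_2|S(\Theta)|$ modulo 1 converges in law to the uniform distribution.*

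*Proof.* Fix $\delta>0$. Greedily choose a set $J$ of $\Omega(n)$ sites with disjoint neighborhoods, each with a target pattern whose gap is within $\delta$ of $h$. Call $j\in J$ *active* if $x$ agrees with the target on $\mathcal N(j)\setminus\{j\}$. This depends only on $x_{J^c}$. Given $x_{J^c}$, the variables in $J$ are independent.

Under $p$, each variable takes each value with probability at least $q=1/(1+e^B)$, conditional on any set of other variables. So the number of active sites dominates a binomial variable with parameters $|J|$ and $q^{d^2}$. It is $\Omega(n)$ with probability $1-o(1)$.

(a) At most $2^{cn}$ configurations have $|S(E(x))|\le2^{cn}$, and each has probability at most $(1-q)^n$. Since $\Theta\le E(x)$, the lower bound holds for small $c$.

For the upper bound, take $\delta=|h|/2$. We have $|S(\Theta)|=F(\Theta)e^Y/p(x)\le e^Y/p(x)$ and
$$-\ln p(x)=-\ln p(x_{J^c})+\sum_{j\in J}\big(-\ln p(x_j\mid x_{J^c})\big).$$
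The first term exceeds $(n-|J|)\ln2+\sqrt n$ with probability at most $e^{-\sqrt n}$. Given $x_{J^c}$, the other terms are independent and bounded, with means at most $\ln2$. At active sites the means are smaller by a fixed positive amount. Chebyshev's inequality gives $-\ln p(x)\le n\ln2-\Omega(n)$ with probability $1-o(1)$.

(b) The expectation is at most $\int e^t|S(t-D)|\,dt/Z=e^D$.

(c) Fix $k$. With probability $1-o(1)$ there are at least $k$ active sites. Condition on all variables except the first $k$ active ones. Then
$$\Theta=\text{const}+\sum_{l\le k}h_l\beta_l-Y,$$
where $|h_l-h|\le\delta$ and the $\beta_l$ are independent Bernoulli variables with means $e^{h_l}/(1+e^{h_l})$.

Shifting $Y$ by $v$ changes its law by at most $|v|$ in total variation. So replacing every $h_l$ by $h$, both in the sum and in the means, costs $O(k\delta)$. The sum then becomes $h$ times a binomial variable, and shifting it by $h$ costs $O(k^{-1/2})$. The limit superior in (c) is therefore $O(k\delta+k^{-1/2})$. Let $\delta\to0$ and then $k\to\infty$.

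(d) Fix an integer $k\ne0$. The function $\Phi(y)=y\exp(2\pi \mathrm ik\log_2y)$, with $\Phi(0)=0$, is Lipschitz on $[0,\infty)$. The $k$-th Fourier coefficient of the law in question is
$$c_k=\int\Phi(F(t))\exp\big(2\pi\mathrm ik(\log_2Z-t/\ln2)\big)\,dt .$$
Substituting $t+h$ for $t$ and using (c) gives $c_k=e^{-2\pi\mathrm ikh/\ln2}c_k+o(1)$. The multiplier is not 1, so $c_k\to0$. Weyl's criterion completes the proof. □

### 7.2 PROOF OF THEOREM 2

For $t$ with $S(t)\ne\emptyset$, write $\mu_i=2^{-i}|S(t)|$ and define
$$R(t)=\frac1{|S(t)|}+\sum_{i=1}^n\frac{1[M_i\ge e^t]}{2\mu_i},\qquad R^*(t)=\sum_{i\in\mathbb Z}\frac{1[\mu_i>\ln2]}{2\mu_i}.$$
Take $\Theta$ independent of the algorithm. The identity $M_i=\int e^t\,1[M_i\ge e^t]\,dt$ gives $\widehat Z/Z=\mathbb E_\Theta R(\Theta)$.

Write the smallest $\mu_i$ above $\ln2$ as $2^v\ln2$, with $v\in(0,1]$. Summing the geometric series gives $R^*(t)=2^{-v}/\ln2$. By Lemma 7(d),
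$$\mathbb E\,R^*(\Theta)\to\frac1{\ln2}\int_0^12^{-v}\,dv=\frac1{2\ln^22}.$$
It remains to show that $\mathbb E|R(\Theta)-R^*(\Theta)|\to0$.

Fix $0<\eta\le1/4$. Even given the matrix, a trial at level $i$ has value at least $e^t$ with probability at most $\mu_i$. If $M_i\ge e^t$, at least half of the trials do. So for $\mu_i\le1/4$ and $T\ge4$,
$$\Pr[M_i\ge e^t]\le2^T\mu_i^{T/2}\le(4\mu_i)^2 .$$
The levels with $\mu_i\le\eta$ therefore contribute at most $16\eta$ to $\mathbb E R(t)$, and nothing to $R^*(t)$. The levels with $\mu_i\ge1/\eta$ contribute at most $\eta$ to either sum. Taking $\eta=1/4$ in these estimates also shows that $\mathbb E R(t)$ is bounded by an absolute constant.

We may thus discard a set of thresholds of probability $O(\eta)+o(1)$ at a cost of the same order. We discard:

- those violating the bounds of Lemma 7(a), which have probability $o(1)$;
- those with $|S(t-D)|>\eta^{-1}(2e)^D|S(t)|$ for some integer $D\ge1$, which have probability at most $\eta$ by Lemma 7(b);
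- those with some $\mu_i$ within $\eta$ of $\ln2$, which have probability $O(\eta)+o(1)$ by Lemma 7(d).

For a remaining $t$, the term $1/|S(t)|$ is $o(1)$, and only $O(\ln(1/\eta))$ levels satisfy $\eta<\mu_i<1/\eta$. For large $n$ these levels lie in $[cn/2,(1-c/2)n]$. Every sequence of such pairs $(t,i)$ is regular, so Theorem 1 holds uniformly over them.

At these levels, a trial has value at least $e^t$ with probability $1-e^{-\mu_i}+o(1)$. The same is true conditional on the matrix, outside a set of matrices of probability $o(1)$. The number $1-e^{-\mu_i}$ is bounded away from $1/2$, and it exceeds $1/2$ exactly when $\mu_i>\ln2$. Since $T\to\infty$, in both versions of the algorithm
$$1[M_i\ge e^t]=1[\mu_i>\ln2]$$
with probability $1-o(1)$. Hence $\limsup\mathbb E|R(\Theta)-R^*(\Theta)|=O(\eta)$, and $\eta$ was arbitrary. □

## 8 CONCLUSIONS

We determined the limiting distribution of the MAP queries generated by WISH at the regular thresholds of bounded graphical models. The uniform right-hand side makes the bucket invariant under flips, and this invariance turns pairwise independence into a full Poisson law. Toeplitz matrices thus save random bits while giving, in the limit, the same fluctuations as unstructured matrices or fully random hashing. Under a mild arithmetic condition, the error of WISH converges to a universal overestimate of about 4%, which can be divided out.

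Our results are asymptotic, and the proof gives no useful rate of convergence. They assume that the queries are solved to optimality, and they do not cover factors that take the value zero or parity constraints of constant length.
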